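\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bs}{\bar\sigma}
\newcommand{\bmu}{\bar\mu}

\title{Necessary and sufficient conditions for the convergence of second order dynamical systems for inverse quasi-variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
We study the second-order dynamical system of Hai, Trinh and Vuong for inverse quasi-variational inequalities. The mapping is $L$-Lipschitz and $\eta$-strongly monotone, and the projection onto the constraint set is $\rho$-Lipschitz in the state. First, we prove that the trajectories converge for all such problems if and only if $\rho<\eta$ and the damping exceeds an explicit threshold. The threshold does not depend on the projection parameter, and no bound on $L/\eta$ is needed. The convergence is exponential, and we determine the worst-case exponent exactly near the threshold and within a factor $4$ everywhere. Next, for an explicit range of step sizes, we give a necessary and sufficient condition for linear convergence of the associated inertial projection algorithm. Finally, we compare these conditions with the earlier ones on examples.

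\medskip
\noindent{\bf Mathematics Subject Classification (2020).} 47J20, 49J40, 65K15, 93D10.

\medskip
\noindent{\bf Key Words.} Inverse quasi-variational inequality; second order dynamical system; sharp damping threshold; inertial projection algorithm; gap function.
\end{quote}

\section{Introduction}

Many equilibrium models lead to a variational inequality problem (VIP): for a closed convex set $C\subset\R^d$ and a mapping $F$, find $x^*\in C$ with $\inner{F(x^*)}{x-x^*}\ge0$ for all $x\in C$ (see \cite{FP}). If only the inverse of $F$ can be evaluated, one obtains an inverse variational inequality \cite{HHL}. Projection methods for both problems can be derived from differential equations, and equations of second order give methods with inertia (see \cite{BC,Vuong}).

In applications such as road pricing, the constraint set also depends on the unknown. Given $V:\R^d\to\R^d$ and $\psi:\R^d\rightrightarrows\R^d$, the inverse quasi-variational inequality problem (IQVIP) asks for $x^*$ with
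\begin{equation}\label{IQVI}
V(x^*)\in\psi(x^*)\quad\text{and}\quad\inner{x^*}{z-V(x^*)}\ge0\quad\forall z\in\psi(x^*).
\end{equation}
Write $P_C$ for the metric projection onto $C$, and fix $0<\eta\le L$ and $\rho\ge0$. We denote by $\mathcal P$ the class of problems, in all dimensions, that satisfy the usual assumptions:
\begin{itemize}
\item[$(\Gamma_1)$] the values of $\psi$ are nonempty, closed and convex;
\item[$(\Gamma_2)$] $\|V(x)-V(x')\|\le L\|x-x'\|$ and $\inner{V(x)-V(x')}{x-x'}\ge\eta\|x-x'\|^2$ for all $x,x'$;
\item[$(\Gamma_3)$] $\|P_{\psi(x)}(y)-P_{\psi(x')}(y)\|\le\rho\|x-x'\|$ for all $x,x',y$.
\end{itemize}
For each $\mu>0$, the solutions of \eqref{IQVI} are the zeros of the residual
\[B(x):=V(x)-P_{\psi(x)}(V(x)-\mu x).\]
Dey and Reich \cite{DR} introduced the first-order system $\dot x=-\tau B(x)$. They proved linear convergence of its discretization when the sets $\psi(x)$ are translates of one set, a restriction later removed in \cite{TV}. Hai, Trinh and Vuong \cite{HTV} then proposed the system and the algorithm
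\begin{gather}
\ddot x+\sigma\dot x+\tau B(x)=0,\qquad x(0)=a_0,\quad\dot x(0)=b_0,\label{Dyn}\\
x_{n+1}=x_n+(1-\sigma)(x_n-x_{n-1})-\tau B(x_n).\label{Alg}
\end{gather}
Their main result \cite[Theorem 3.2]{HTV} gives exponential convergence of \eqref{Dyn}. Among its hypotheses are
\begin{equation}\label{old}
\theta:=\eta-\rho-\tfrac12-\tfrac12L^2-\tfrac12\mu^2+\mu\eta>0,\qquad
\sigma^2-\sigma\ge\frac{2\tau}{\theta_1},\quad\text{where }\theta_1:=\frac{\theta}{(2L+\rho+\mu)^2}.
\end{equation}
Similar conditions are used for inverse mixed problems in \cite{Nam1}. The closest later work known to us is that of Tran \cite{Nam2}. It requires $(\Gamma_2)$ only for $x'=x^*$, and it obtains fixed-time convergence by a change of time in \eqref{Dyn}, provided that
\begin{equation}\label{old2}
R(\mu):=\sqrt{L^2-2\eta\mu+\mu^2}+\rho<\eta,\qquad\frac{\sigma^2}{\tau}>\frac{(L+R(\mu))^2}{\eta-R(\mu)}.
\end{equation}
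The inequality $\theta>0$ implies $R(\mu)<\eta$, and the latter forces $L<\sqrt2\,\eta$ and $\mu<2\eta$. Thus both results are limited to very well conditioned problems. Two questions arise.

\medskip
{\bf Q1:} For exactly which parameters does \eqref{Dyn} solve every problem in $\mathcal P$, and at what rate?

{\bf Q2:} Is there a corresponding characterization for \eqref{Alg}?
\medskip

Our answers are expressed through a disc in the complex plane. Put
\begin{equation}\label{kappa}
\lambda_0:=\eta+i\sqrt{L^2-\eta^2},\qquad\Omega:=\{z\in\mathbb C:|z-\lambda_0|\le\rho\},\qquad
\kappa:=\max_{z\in\Omega}\frac{(\Im z)^2}{\Re z}\quad(\text{for }\rho<\eta).
\end{equation}
Theorem \ref{main} shows that, \emph{for every} $\mu>0$, the system \eqref{Dyn} solves every problem in $\mathcal P$ if and only if
\[\rho<\eta\quad\text{and}\quad\sigma^2>\kappa\tau.\]
It also gives the worst-case exponent within a factor $4$, and exactly in an explicit range. The time-dependent coefficients of \cite{HTV} are covered by Corollary \ref{cor}. Theorem \ref{disc} answers Q2 in a range of step sizes that contains the range of \cite[Theorem 4.1]{HTV}. We do not settle Q2 for all larger steps, and we use $(\Gamma_2)$ globally, so the nonmonotone mappings allowed in \cite{Nam2} are not treated.

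The proofs in \cite{HTV,Nam2} rest on the positivity of $\inner{B(x)}{x-x^*}$, which can fail under our assumptions (Example \ref{ex2}). We use a gap function instead. That gap functions give first-order descent methods for every regularization parameter goes back to Fukushima \cite{Fuk}; see also \cite{Mas}. We evaluate the gap function at a forward and a backward average along the trajectory and then apply Plancherel's theorem. This step is modeled on the noncausal multipliers of O'Shea and of Zames and Falb \cite{OS,ZF}, with exponential weights as in \cite{LRP}. The new ingredients are an inequality of this type for velocities, valid for nonlinear $V$ and state-dependent sets, and explicit multipliers that reach the threshold of the linear problems. Planar linear examples were used to test damping conditions by Attouch and Maing\'e \cite{AM}, in the cocoercive case.

Section 2 contains the gap function and the averaging inequality. Section 3 treats the system \eqref{Dyn}, Section 4 treats the algorithm \eqref{Alg}, and Section 5 gives examples.

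\section{Preliminaries}

Let $(V,\psi)\in\mathcal P$ and $\mu>0$. We use the notation
\[p(x):=P_{\psi(x)}(V(x)-\mu x),\qquad Y(x):=\mu x-B(x),\qquad R(c):=|c-\lambda_0|+\rho\quad(c\ge0),\]
which agrees with \eqref{old2}. Expanding the square and using $(\Gamma_2)$ gives
\begin{equation}\label{Vc}
\|V(x)-V(x')-c(x-x')\|\le|c-\lambda_0|\,\|x-x'\|\qquad(c\ge0).
\end{equation}

\begin{Proposition}[cf.\ {\cite[Theorem 3.2]{DR}}]\label{basic}
The mapping $Y$ is $R(\mu)$-Lipschitz. If $\rho<\eta$, then \eqref{IQVI} has exactly one solution $x^*$.
\end{Proposition}
\begin{proof}
We have $Y(x)=-(I-P_{\psi(x)})(V(x)-\mu x)$, and $I-P_{\psi(x)}$ is nonexpansive. So \eqref{Vc} and $(\Gamma_3)$ give the first claim. The solutions are the fixed points of $Y/\mu$, whatever $\mu$ is. Since $\mu-R(\mu)\to\eta-\rho$ as $\mu\to\infty$, this mapping is a contraction for large $\mu$.
\end{proof}

\begin{Remark}\label{scal}
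Replacing $(V,\psi,\mu)$ by $(\tau V,\tau\psi,\tau\mu)$ multiplies $B,L,\eta,\rho,\Omega$ and $\kappa$ by $\tau$. We may therefore take $\tau=1$ in proofs.
\end{Remark}

\begin{Remark}\label{lin}
Identify $\R^2$ with $\mathbb C$ and let $V(x)=\lambda_0x$. For $z\in\Omega$, the choice $\psi(x)=\{(\lambda_0-z)x\}$ gives a problem in $\mathcal P$ with $B(x)=zx$. The choice $\psi\equiv\R^2$ gives $B(x)=\mu x$. If $\rho\ge\eta$, then $\mathcal P$ contains the scalar problem $V(x)=\eta x$, $\psi(x)=\{\eta x+1\}$, which has no solution.
\end{Remark}

Our gap function is
\[G(x,u):=\sup_{z\in\psi(x)}\inner{p(x)-z}{u}\in[0,+\infty].\]

\begin{Proposition}\label{gap}
There is a convex set $\mathcal K\subset\R^d$, independent of $x$, such that:
\begin{itemize}
\item[\rm(a)] $G(x,\cdot)$ is finite, nonnegative and convex on $\mathcal K$, $Y(x)\in\mathcal K$, and $G(x,Y(x))=0$;
\item[\rm(b)] for all $x,x'\in\R^d$, $u,v\in\mathcal K$ and $c\ge0$,
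\begin{multline*}
G(x,u)-G(x,v)-G(x',u)+G(x',v)\\
\le\inner{Y(x)-Y(x')+(c-\mu)(x-x')}{u-v}+R(c)\|x-x'\|\|u-v\|.
\end{multline*}
\end{itemize}
\end{Proposition}
\begin{proof}
Let $S_x$ be the support function of $\psi(x)$, and let
\[\varphi_x(y):=\max_{z\in\psi(x)}\big(\inner zy-\tfrac12\|z\|^2\big)=\tfrac12\|y\|^2-\tfrac12\operatorname{dist}(y,\psi(x))^2.\]
Then $\nabla\varphi_x=P_{\psi(x)}$, and $\varphi_x(tu)/t$ increases to $S_x(u)$ as $t\to\infty$. By $(\Gamma_3)$,
\[\tfrac1t\big|(\varphi_x-\varphi_{x'})(tu)-(\varphi_x-\varphi_{x'})(tv)\big|\le\rho\|x-x'\|\|u-v\|\qquad(u,v\in\R^d).\]
Let $t\to\infty$. The case $v=0$ shows that $S_x$ and $S_{x'}$ are finite on the same convex set, which we call $-\mathcal K$. The general case shows that $S_x-S_{x'}$ is $\rho\|x-x'\|$-Lipschitz on this set.

Now $G(x,u)=\inner{p(x)}u+S_x(-u)$. The vector $-Y(x)=V(x)-\mu x-p(x)$ is normal to $\psi(x)$ at $p(x)$, so $G(x,Y(x))=0$ and (a) follows. The left side of (b) is at most
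\[\inner{p(x)-p(x')}{u-v}+\rho\|x-x'\|\|u-v\|.\]
It remains to write $p(x)=Y(x)+(c-\mu)x+(V(x)-cx)$ and to use \eqref{Vc}.
\end{proof}

The next inequality is the only place where the gap function is used.

\begin{Proposition}\label{avg}
Let $x_0,\dots,x_N\in\R^d$ and $y_n:=Y(x_n)$. Let $a,b\in[0,1]$ and $r\ge1$ with $ar\le1$. For $0\le n<N$ define
\begin{equation}\label{uv}
u_0=y_0,\quad u_{n+1}=au_n+(1-a)y_{n+1},\qquad v_N=u_N,\quad v_n=bv_{n+1}+(1-b)y_{n+1},
\end{equation}
and put $w_n:=v_n-u_n$. Then, for every $c\ge0$,
\[\sum_{n=0}^{N-1}r^n\inner{y_{n+1}-y_n+(c-\mu)(x_{n+1}-x_n)}{w_n}\le R(c)\sum_{n=0}^{N-1}r^n\|x_{n+1}-x_n\|\|w_n\|.\]
\end{Proposition}
\begin{proof}
All $u_n$ and $v_n$ lie in $\mathcal K$. Put $G_n:=G(x_n,\cdot)$ and $\Phi_n:=G_n(u_n)-G_n(v_n)$. By Proposition \ref{gap}(a),
\[rG_{n+1}(u_{n+1})\le raG_{n+1}(u_n)\le G_{n+1}(u_n),\qquad G_{n+1}(v_n)\le bG_{n+1}(v_{n+1})\le rG_{n+1}(v_{n+1}).\]
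Together with Proposition \ref{gap}(b), this gives
\begin{align*}
r\Phi_{n+1}-\Phi_n&\le G_{n+1}(u_n)-G_{n+1}(v_n)-G_n(u_n)+G_n(v_n)\\
&\le-\inner{y_{n+1}-y_n+(c-\mu)(x_{n+1}-x_n)}{w_n}+R(c)\|x_{n+1}-x_n\|\|w_n\|.
\end{align*}
Multiply by $r^n$ and sum. The left sides add up to $r^N\Phi_N-\Phi_0=G_0(v_0)\ge0$.
\end{proof}

The free parameter $c$ will be chosen by the following geometric fact.

\begin{Proposition}\label{geo}
Suppose that $\Omega$ lies in the open convex region bounded by a parabola or an ellipse whose (major) axis is the real line. For a boundary point $z_0$, let $c$ be the point where the normal at $z_0$ meets the real line, or the center of curvature if $z_0$ is real. Then $z_0$ can be chosen so that $\Im z_0\ge0$, $\lambda_0\in[z_0,c]$ and $R(c)<|c-z_0|$.
\end{Proposition}
\begin{proof}
Take a boundary point $z_0$ nearest to $\lambda_0$. By symmetry we may assume $\Im z_0\ge0$. Then $|\lambda_0-z_0|>\rho$, and $\lambda_0$ lies on the inner normal ray at $z_0$. It does not lie beyond $c$. For $\Im z_0>0$ this follows from $\Im\lambda_0\ge0$. For real $z_0$ it holds because a vertex is not nearest to any point beyond its center of curvature. Hence $|c-z_0|=|c-\lambda_0|+|\lambda_0-z_0|>R(c)$.
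\end{proof}

\section{Second-order dynamical system}

\subsection{Existence and uniqueness of solution}

By Proposition \ref{basic}, $B$ is globally Lipschitz. Hence \eqref{Dyn} has a unique global solution, also when $\sigma$ and $\tau$ are nonnegative locally integrable functions of time \cite[Theorem 3.1]{HTV}. Except in Corollary \ref{cor} and Remark \ref{cover}, $\sigma$ and $\tau$ are positive constants. Then $x$ is of class $C^2$ and $\ddot x$ is locally Lipschitz.

\subsection{Exponential convergence}

We need two preparatory results. The first is the continuous form of Proposition \ref{avg}.

\begin{Proposition}\label{avgc}
Let $x\in C^1([0,T];\R^d)$, $y:=Y\circ x$, $\alpha_1\ge2\zeta\ge0$ and $\alpha_2\ge0$. Define $w:=v-u$, where
\[\dot u=\alpha_1(y-u),\quad u(0)=y(0),\qquad\dot v=\alpha_2(v-y),\quad v(T)=u(T).\]
Then, for every $c\ge0$,
\[\int_0^Te^{2\zeta t}\inner{\dot y+(c-\mu)\dot x}{w}\,dt\le R(c)\int_0^Te^{2\zeta t}\|\dot x\|\|w\|\,dt.\]
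\end{Proposition}
\begin{proof}
Let $t_n=nT/N$. Apply Proposition \ref{avg} with $x_n=x(t_n)$, $a=e^{-\alpha_1T/N}$, $b=e^{-\alpha_2T/N}$ and $r=e^{2\zeta T/N}$. Since $y$ is Lipschitz, variation of constants shows that $u(t_n)$ and $v(t_n)$ satisfy \eqref{uv} with an error $O(N^{-2})$ in each step. Hence $w_n=w(t)+O(1/N)$ and $r^n=e^{2\zeta t}+O(1/N)$, uniformly in $n$ and $t\in[t_n,t_{n+1}]$. Write the increments of $x$ and $y$ as integrals of the bounded functions $\dot x$ and $\dot y$, and let $N\to\infty$.
\end{proof}

The second result selects the two averaging speeds.

\begin{Proposition}\label{mult}
Let $q\ge0$, $0<2\zeta<\bs$ and $\bmu>\zeta\bs+\zeta^2$. Put
\[Q(s):=s^2+\bs s+\bmu,\qquad\delta:=q+\tfrac12\bs^2-\bmu,\qquad R_*:=\big(\bs^2q+\tfrac14\bs^4\big)^{1/2}.\]
There are $m>0$ and $\ell_1,\ell_2>\zeta$ such that, with $M(s):=m(s+\ell_1)(\ell_2-s)$ and $H:=Q/M$,
\begin{equation}\label{FDI}
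2\Re\big[(Q+\delta)\overline H\big]\ge|H|^2+R_*^2
\end{equation}
on the imaginary axis.
\end{Proposition}
\begin{proof}
Let $k:=2q+\bs^2/2=q+\bmu+\delta$. For $\varepsilon\in(0,1)$ define
\[M_\varepsilon(s):=q+\bmu+\frac{2\delta}{\bs}s-\varepsilon(s^2+q),\qquad
E(s):=\varepsilon(Q(s)+\delta)-\frac{2\delta}{\bs}s-\delta.\]
Comparing coefficients gives, for real $\omega$,
\begin{align}
kQ(s)-M_\varepsilon(s)(Q(s)+\delta)&=(s^2+q)E(s),\label{id1}\\
|M_\varepsilon(i\omega)|^2-|E(i\omega)|^2&=\tfrac k2(1-\varepsilon)\big(4\bmu-(1-\varepsilon)\bs^2\big)+2k\varepsilon\omega^2,\label{id2}\\
|Q(i\omega)+\delta|^2&=(q-\omega^2)^2+R_*^2.\label{id3}
\end{align}
We choose $\varepsilon$ so that $(1-\varepsilon)\bs^2\le4\bmu$ and $M_\varepsilon(\pm\zeta)>0$.

(a) If $4\bmu\ge\bs^2$, then $|\delta|\le q+\bmu$. Hence $M_\varepsilon(\pm\zeta)\ge(1-2\zeta/\bs)(q+\bmu)-\varepsilon(\zeta^2+q)$, and any small $\varepsilon$ will do.

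(b) If $4\bmu<\bs^2$, take $\varepsilon=1-4\bmu/\bs^2$. Since $0<\delta<q+\bs^2/2$,
\[M_\varepsilon(\pm\zeta)\ge(\bmu-\zeta\bs-\zeta^2)+\frac{2q}{\bs^2}(2\bmu-\zeta\bs)>0.\]

The concave quadratic $M:=M_\varepsilon/k$ is positive at $\pm\zeta$, so it has the stated form. By \eqref{id1} and \eqref{id2}, $|H-Q-\delta|\le|q-\omega^2|$ at $s=i\omega$. Now \eqref{FDI} follows from \eqref{id3} and the identity
\begin{equation}\label{sq}
2\Re\big[(Q+\delta)\overline H\big]-|H|^2=|Q+\delta|^2-|H-Q-\delta|^2.\qedhere
\end{equation}
\end{proof}

For $z\in\mathbb C$, let
\[\gamma(z):=\tfrac12\Big(\sigma-\big|\Re\sqrt{\sigma^2-4\tau z}\big|\Big),\qquad\zeta_\Omega:=\min_{z\in\Omega}\gamma(z).\]
Thus $-\gamma(z)$ is the largest real part of a root of $s^2+\sigma s+\tau z$. For $t>0$, one has $|\Re\sqrt A|<t$ exactly when $(\Im A)^2<4t^2(t^2-\Re A)$. Consequently, for $0\le\zeta<\sigma/2$,
\begin{equation}\label{par}
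\gamma(z)>\zeta\iff(\tau\Im z)^2<(\sigma-2\zeta)^2\big(\tau\Re z-\zeta(\sigma-\zeta)\big).
\end{equation}
We can now answer Q1.

\begin{Theorem}\label{main}
Let $\mu,\sigma,\tau>0$. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] For every problem in $\mathcal P$, every trajectory of \eqref{Dyn} converges to a solution of \eqref{IQVI}.
\item[\rm(b)] $\rho<\eta$ and $\sigma^2>\kappa\tau$.
\end{itemize}
If they hold, then
\[\zeta_0:=\min\Big\{\zeta_\Omega,\ \frac\sigma4,\ \frac{\tau\mu}{2\sigma}\Big\}>0.\]
For each $\zeta\in(0,\zeta_0)$ there are then constants $C,C'$, depending only on $L,\eta,\rho,\mu,\sigma,\tau,\zeta$, such that for all $t\ge0$
\begin{equation}\label{rate}
\|x(t)-x^*\|+\|\dot x(t)\|\le Ce^{-\zeta t}\big(\|B(a_0)\|+\|b_0\|\big)\le C'e^{-\zeta t}\big(\|a_0-x^*\|+\|b_0\|\big).
\end{equation}
The supremum $\zeta^*$ of the exponents for which such an estimate holds on $\mathcal P$ satisfies
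\[\zeta_0\le\zeta^*\le\min\{\zeta_\Omega,4\zeta_0\}.\]
In particular, $\zeta^*=\zeta_\Omega$ whenever $\zeta_\Omega\le\min\{\sigma/4,\tau\mu/(2\sigma)\}$.
\end{Theorem}

\begin{proof}
Assume (a). Remark \ref{lin} shows that $\rho<\eta$ and that $\gamma(z)>0$ for all $z\in\Omega$. By \eqref{par} with $\zeta=0$, this is (b). The same remark gives $\zeta^*\le\zeta_\Omega$ and $\zeta^*\le\gamma(\mu)\le\min\{\sigma/2,2\tau\mu/\sigma\}$, which is the upper bound on $\zeta^*$.

Now assume (b), so that $\zeta_0>0$ by \eqref{par}. It remains to prove \eqref{rate}. Take $\tau=1$, fix $\zeta\in(0,\zeta_0)$, and write $D=d/dt$.

\medskip
\emph{Step 1: choice of constants.} Put
\[\bs:=\sigma-2\zeta,\qquad\nu:=\zeta(\sigma-\zeta)=\zeta\bs+\zeta^2,\qquad\bmu:=\mu-\nu.\]
Since $\zeta<\sigma/4$ and $\mu>2\sigma\zeta$, we have $2\zeta<\bs$ and $\bmu>\nu$. By \eqref{par}, $\Omega$ lies in the region $(\Im z)^2<\bs^2(\Re z-\nu)$. Proposition \ref{geo} gives a point $z_0=\nu+q+i\bs\sqrt q$, with $q\ge0$, for which
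\[c=\nu+q+\tfrac12\bs^2,\qquad R:=R(c)<|c-z_0|.\]
Apply Proposition \ref{mult} to $q,\zeta,\bs,\bmu$. In its notation, $\delta=c-\mu$ and $R_*=|c-z_0|>R$.

Let $y:=Y\circ x$ and $\xi(t):=e^{\zeta t}\dot x(t)$. By \eqref{Dyn}, $y=\ddot x+\sigma\dot x+\mu x$. Therefore
\begin{equation}\label{Qxi}
Q(D)\xi=e^{\zeta t}\dot y\quad\text{a.e.}
\end{equation}
Let $\xi^0$ solve $Q(D)\xi^0=0$ on $[0,\infty)$ with the same initial value and derivative as $\xi$. The roots of $Q$ have negative real parts, so
\[J:=\|\xi^0\|_{L^2(0,\infty)}\le C_1\big(\|B(a_0)\|+\|b_0\|\big).\]
Here and below, the constants $C_j$ depend only on the parameters.

\medskip
\emph{Step 2: the averaging inequality.} Fix $T>0$. Take $w$ from Proposition \ref{avgc} with $\alpha_1=\ell_1+\zeta>2\zeta$ and $\alpha_2=\ell_2-\zeta>0$. From $(D+\alpha_1)u=\alpha_1y$ and $(\alpha_2-D)v=\alpha_2y$ we get
\[(D+\alpha_1)(\alpha_2-D)w=(\alpha_1+\alpha_2)\dot y,\qquad\dot w(0)=\alpha_2w(0),\qquad w(T)=0.\]
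Hence $h:=e^{\zeta t}w/(m(\alpha_1+\alpha_2))$ satisfies
\[M(D)h=e^{\zeta t}\dot y\ \text{ a.e. on }(0,T),\qquad\dot h(0)=\ell_2h(0),\qquad h(T)=0.\]
Extend $h$ by $h(t)=e^{\ell_2t}h(0)$ for $t<0$ and by zero for $t>T$. Then $h$ belongs to the Sobolev space $W^{1,2}(\R)$, its derivative is Lipschitz on $(-\infty,T]$, and $M(D)h=0$ on $(-\infty,0)$. Integration by parts over $(-\infty,T]$ gives
\[\int_0^T\inner{M(D)h}h\,dt=m\int_\R\big(\|\dot h\|^2+\ell_1\ell_2\|h\|^2\big)\,dt=:I.\]
Proposition \ref{avgc} therefore reads
\begin{equation}\label{up}
I+\delta\int_0^T\inner\xi h\,dt\le R\int_0^T\|\xi\|\|h\|\,dt.
\end{equation}

\medskip
\emph{Step 3: the Fourier estimate.} We use the unitary Fourier transform and write $\|\cdot\|_2$ for the norm of $L^2(\R)$. The function $M/Q$ is bounded on the imaginary axis, so $\hat\chi(\omega):=(M/Q)(i\omega)\hat h(\omega)$ defines $\chi\in L^2(\R;\R^d)$. It satisfies $Q(D)\chi=M(D)h$ in the sense of distributions.

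On $(-\infty,T)$ the right side is a bounded function, so $\chi$ is $C^1$ there. On $(-\infty,0)$, $\chi$ is a square integrable solution of $Q(D)\chi=0$. It vanishes there, because the roots of $Q$ have negative real parts. Thus $\chi(0)=\dot\chi(0)=0$, and \eqref{Qxi} gives $\xi=\chi+\xi^0$ on $[0,T)$.

Since $\inner\chi h=0$ outside $[0,T]$, inequality \eqref{up} implies
\[I+\delta\int_\R\inner\chi h\,dt\le\big(R\|\chi\|_2+(R+|\delta|)J\big)\|h\|_2.\]
On the other hand, $\Re M(i\omega)=m(\omega^2+\ell_1\ell_2)$, $M\hat h=Q\hat\chi$ and $\hat h=H\hat\chi$. By Plancherel's theorem and \eqref{FDI},
\[I+\delta\int_\R\inner\chi h\,dt=\int_\R\Re\big[(Q+\delta)\overline H\big](i\omega)\,\|\hat\chi(\omega)\|^2\,d\omega
\ge\tfrac12\big(\|h\|_2^2+R_*^2\|\chi\|_2^2\big)\ge R_*\|\chi\|_2\|h\|_2.\]
It follows that $(R_*-R)\|\chi\|_2\le(R+|\delta|)J$. This is also true if $h=0$, since then $\chi=0$. The bound does not depend on $T$, so
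\begin{equation}\label{L2}
\|\xi\|_{L^2(0,\infty)}\le\frac{R_*+|\delta|}{R_*-R}\,J.
\end{equation}

\medskip
\emph{Step 4: pointwise decay.} By \eqref{Qxi} and Proposition \ref{basic}, $\|Q(D)\xi\|\le R(\mu)\|\xi\|$ a.e. The fundamental solution of $Q(D)$ and its derivative are square integrable. Variation of constants, the Cauchy--Schwarz inequality and \eqref{L2} thus bound $\xi$ and $\dot\xi$ uniformly, and we obtain
\[\|\dot x(t)\|+\|\ddot x(t)\|\le C_2e^{-\zeta t}\big(\|B(a_0)\|+\|b_0\|\big).\]
So $x(t)$ converges. By \eqref{Dyn} its limit is a zero of $B$, hence equal to $x^*$. Integrating $\dot x$ over $[t,\infty)$ gives the first inequality in \eqref{rate}. The second holds because $B$ is $(\mu+R(\mu))$-Lipschitz.
\end{proof}

If $\kappa>0$, then $\zeta_\Omega\to0$ as $\sigma^2$ decreases to $\kappa\tau$. So for every $\mu$ the theorem gives the exact exponent near the threshold.

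\begin{Corollary}\label{cor}
Let $\rho<\eta$ and $\mu>0$. Let the coefficients of \eqref{Dyn} be nonnegative locally integrable functions with $\sigma(t)\to\sigma_\infty>0$, $\tau(t)\to\tau_\infty>0$ and $\sigma_\infty^2>\kappa\tau_\infty$. Then
\[\|x(t)-x^*\|+\|\dot x(t)\|\le Ce^{-\zeta t}\big(\|a_0-x^*\|+\|b_0\|\big)\]
for every $\zeta\in(0,\zeta_0)$, where $\zeta_0$ is computed from $\sigma_\infty,\tau_\infty$ and $C$ does not depend on $a_0,b_0$.
\end{Corollary}
\begin{proof}
Write \eqref{Dyn} as a first-order system for $X=(x-x^*,\dot x)$. Apply Theorem \ref{main} with an exponent in $(\zeta,\zeta_0)$. It gives a time $T$ in which the limit system multiplies $\|X\|$ by at most $\frac12e^{-\zeta T}$. The limit vector field is globally Lipschitz and vanishes at $0$. For $t\ge t_0$, the actual field differs from it by $o(1)\|X\|$ as $t_0\to\infty$. By Gronwall's inequality, $\|X(t_0+T)\|\le e^{-\zeta T}\|X(t_0)\|$ for all $t_0\ge t_1$, where $t_1$ does not depend on the trajectory. Gronwall's inequality also bounds the growth of $\|X\|$ on $[0,t_1]$ and, uniformly, on later intervals of length $T$. Iterating gives the claim.
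\end{proof}

\begin{Remark}\label{cover}
Corollary \ref{cor} covers all coefficients admitted in \cite[Theorem 3.2]{HTV}. There \eqref{old} holds at each time, $\sigma(t)$ and $\sigma(t)/\tau(t)$ are nonincreasing, and $1<\inf\sigma\le\sigma(t)\le\theta^2\theta_1\tau(t)+1$. Hence both coefficients have positive finite limits, and $\sigma_\infty^2>2\tau_\infty/\theta_1$. Since $\theta<\eta-\rho$, we have $\kappa\le(L+\rho)^2/(\eta-\rho)<1/\theta_1$.
\end{Remark}

\begin{Remark}
The first fixed-time system of \cite{Nam2} multiplies the vector field for $X=(x-x^*,\dot x)$ by a gain $\Lambda\ge k_1\Theta^{-r_1}+k_2\Theta^{r_2}$. Here $k_j,r_j>0$, and $\Theta$ is a norm of $(B(x),\dot x)$. On $\mathcal P$, its fixed-time convergence extends from \eqref{old2} to the whole range (b). Indeed, $\Theta$ is comparable to $\|X\|$ by \eqref{rate} at $t=0$. By \eqref{rate} again, an orbit of \eqref{Dyn} spends a uniformly bounded time in each shell $2^j\le\|X\|<2^{j+1}$. The rescaled system therefore traverses the orbit in time at most a constant times $\sum_{j\in\mathbb Z}\min\{2^{jr_1},2^{-jr_2}\}<\infty$.
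\end{Remark}

\begin{Remark}
Theorem \ref{main} also holds, with $\rho=0$, for the inclusion $0\in V(x)+\partial f(x)$, where $f$ is proper, convex and lower semicontinuous. Put $Y(x)=\mu\operatorname{prox}_{f/\mu}(x-V(x)/\mu)$, $B(x)=\mu x-Y(x)$ and $p=V-B$. Then $-p(x)\in\partial f(Y(x)/\mu)$, so Propositions \ref{basic} and \ref{gap} hold with
\[\mathcal K=\mu\operatorname{dom}f,\qquad G(x,u)=\mu f(u/\mu)-\mu f(Y(x)/\mu)+\inner{p(x)}{u-Y(x)}.\]
The linear examples are $f=0$ and the indicator function of $\{0\}$, and the rest of the proof is unchanged. In particular, for any step $\lambda>0$, the system $\ddot x+\sigma\dot x+\tau\big(x-P_C(x-\lambda F(x))\big)=0$ studied in \cite{BC,Vuong} converges exponentially for all VIPs with $F$ satisfying $(\Gamma_2)$ if and only if $\sigma^2\eta>\tau\lambda(L^2-\eta^2)$.
\end{Remark}

\section{Discretization of the dynamical system}

We turn to the algorithm \eqref{Alg}, with $0<\sigma\le1$ and starting points $x_{-1},x_0$. Write $\beta:=1-\sigma$ for the inertial parameter. The mapping $s\mapsto1+\beta-s-\beta/s$ sends $\{|s|\ge1\}$ onto the complement of
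\[\mathcal E:=\Big\{z:\ \frac{(\Re z-1-\beta)^2}{(1+\beta)^2}+\frac{(\Im z)^2}{(1-\beta)^2}<1\Big\}.\]
So both roots of $s^2-(1+\beta-z)s+\beta$ lie in the open unit disc exactly when $z\in\mathcal E$. For $\rho<\eta$, the inclusion $\tau\Omega\subset\mathcal E$ is equivalent to
\begin{equation}\label{taustar}
\tau<\tau^*(\sigma):=\min_{z\in\Omega}\frac{2(2-\sigma)\sigma^2\Re z}{\sigma^2(\Re z)^2+(2-\sigma)^2(\Im z)^2}.
\end{equation}
The following result takes the place of Proposition \ref{mult}.

\begin{Proposition}\label{multd}
Let $0<\beta<1$, $1\le g\le2/(1+\beta)$ and $0<\mu\le1-\beta$. Put
\[Q(s):=s-(1+\beta-\mu)+\beta/s,\qquad\delta:=1+\beta-2\beta g-\mu,\qquad R_*:=(1-\beta)\sqrt{1-\beta g^2}.\]
There are $m>0$ and $a,b\in[0,1)$ such that \eqref{FDI} holds on the unit circle with $M(s):=m(1-a/s)(1-bs)$ and $H:=Q/M$.
\end{Proposition}
\begin{proof}
Note that $g\sqrt\beta<1$. Let $\Delta:=(1-\beta)(1-\beta g^2)$, $\hat\mu:=\mu/(1+\sqrt\beta)$ and
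\[m_+:=\frac{\sqrt\beta\,\hat\mu+\beta(g-1)}\Delta,\qquad m_-:=\frac{1-\beta g-\hat\mu}\Delta,\qquad m_0:=1+g(m_++\beta m_-).\]
Then $m_+\ge0$. Also $m_-\ge0$, because $1-\beta g\ge(1-\beta)/(1+\beta)\ge\hat\mu$. Define
\begin{gather*}
M(s):=m_0-m_+s-m_-/s,\qquad A(s):=s-(1+\beta)g+1/s,\\
E(s):=m_+s-\beta g(m_++m_-)+\beta m_-/s.
\end{gather*}
Substitution gives
\begin{equation}\label{at1}
M(1)=\frac{\mu}{(1+\sqrt\beta)^2(1-g\sqrt\beta)}=\frac{\mu}{\mu+\delta+\sqrt\beta A(1)}>0,\qquad E(1)=\sqrt\beta\,M(1).
\end{equation}
Thus $m_0>m_++m_-$, and $M$ has the stated form with $m=\frac12\big(m_0+\sqrt{m_0^2-4m_+m_-}\big)$, $a=m_-/m$ and $b=m_+/m$.

For $|s|=1$ we have
\begin{gather}
Q-M(Q+\delta)=AE,\qquad\beta|M|^2-|E|^2=\beta(m_++m_-)|s-1|^2,\label{id4}\\
|Q+\delta|^2=\beta|A|^2+R_*^2.\label{id5}
\end{gather}
In each identity of \eqref{id4}, the coefficients of $s^{\pm2}$ agree, and those of $s^{\pm1}$ agree by the definition of $m_0$. The constant terms then agree, because both identities hold at $s=1$ by \eqref{at1}. Identity \eqref{id5} follows by expanding $Q+\delta=s-2\beta g+\beta/s$. From \eqref{id4} we get $|H-Q-\delta|^2\le\beta|A|^2$. Now use \eqref{sq} and \eqref{id5}.
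\end{proof}

\begin{Theorem}\label{disc}
Let $\mu,\tau>0$ and $0<\sigma\le1$. Assume that
\begin{equation}\tag{B}\label{B}
\tau\mu\le\sigma\qquad\text{and, if }\sigma<1,\qquad2\tau\eta\le\sigma(2-\sigma).
\end{equation}
Then the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] For every problem in $\mathcal P$, every sequence generated by \eqref{Alg} converges to a solution of \eqref{IQVI}.
\item[\rm(b)] $\rho<\eta$ and $\tau<\tau^*(\sigma)$.
\end{itemize}
If they hold, there are $C>0$ and $\vartheta\in(0,1)$, depending only on the parameters, such that
\[\|x_n-x^*\|\le C\vartheta^n\big(\|x_0-x^*\|+\|x_{-1}-x^*\|\big).\]
The implication {\rm(a)}$\Rightarrow${\rm(b)} holds without \eqref{B}.
\end{Theorem}
\begin{proof}
By Remark \ref{lin}, (a) implies $\rho<\eta$ and $\tau\Omega\subset\mathcal E$, which is (b). Assume now (b) and \eqref{B}, and take $\tau=1$.

\medskip
\emph{Step 1: choice of constants.} Suppose first that $\beta>0$. Proposition \ref{geo} gives $\phi\in[0,\pi]$ such that
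\[z_0=(1+\beta)(1-\cos\phi)+i(1-\beta)\sin\phi,\qquad c=1+\beta-2\beta g,\qquad g:=\frac{2\cos\phi}{1+\beta}.\]
Moreover, $R:=R(c)<|c-z_0|$, and $\eta$ lies between $\Re z_0$ and $c>0$. If $\cos\phi<0$, both of these numbers would be at least $1+\beta>\eta$. Hence $\cos\phi\ge0$, and then $\Re z_0\le c$. It follows that $\Re z_0\le\eta\le(1-\beta^2)/2$, which means $g\ge1$. So Proposition \ref{multd} applies, with $\delta=c-\mu$. At $s=e^{-i\phi}$ we have $A(s)=0$ and $Q(s)+\delta=c-z_0$. Thus \eqref{id5} gives $R_*=|c-z_0|>R$.

If $\beta=0$, take $c=R_*=m=1$, $a=\delta=1-\mu$ and $b=0$, and define $Q,M,H$ by the same formulas. Then $H=Q+\delta=s$, so \eqref{FDI} holds on the unit circle. Also $R:=R(1)<1$, because $\Omega\subset\mathcal E$.

Let $S$ be the shift, $(S\xi)_n=\xi_{n+1}$. Put $y_n:=Y(x_n)$ for $n\ge0$ and $\xi_n:=x_{n+1}-x_n$ for $n\ge-1$. By \eqref{Alg}, $y_n=(Q(S)x)_n$, so
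\[(Q(S)\xi)_n=y_{n+1}-y_n\qquad(n\ge0).\]
Let $\xi^0$ solve $(Q(S)\xi^0)_n=0$ for $n\ge0$, with $\xi^0_{-1}=\xi_{-1}$ and $\xi^0_0=\xi_0$. Since $\mu\in\mathcal E$, the roots of $sQ(s)$ lie in the open unit disc. Hence $J:=\|\xi^0\|_{\ell^2}\le C_1(\|\xi_{-1}\|+\|\xi_0\|)$.

\medskip
\emph{Step 2: the averaging inequality.} Fix $N$, and take $u_n,v_n,w_n$ from Proposition \ref{avg} with $r=1$. For $n<0$, put $y_n=u_n=y_0$ and continue the recursion for $v_n$, so that $w_n=b^{|n|}w_0$. Both recursions in \eqref{uv} now hold for all $n<N$. They give
\[(1+ab)w_n-bw_{n+1}-aw_{n-1}=(1-ab)(y_{n+1}-y_n)\qquad(n<N).\]
Put $h_n:=w_n/(m(1-ab))$ for $n<N$ and $h_n:=0$ for $n\ge N$. Then $h\in\ell^2(\mathbb Z)$. Since $w_N=0$, we have $(M(S)h)_n=y_{n+1}-y_n$ for $n<N$, and this vanishes for $n<0$.

Let $\chi:=Q(S)^{-1}M(S)h\in\ell^2(\mathbb Z)$. The operator $Q(S)^{-1}$ is a convergent power series in $S^{-1}$ without constant term. Hence $\chi_n=0$ for $n\le0$, and therefore $\xi_n=\chi_n+\xi^0_n$ for $-1\le n\le N$. With inner products and norms taken in $\ell^2(\mathbb Z)$, Proposition \ref{avg} yields
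\[\inner{M(S)h+\delta\chi}h\le\big(R\|\chi\|+(R+|\delta|)J\big)\|h\|.\]
By Parseval's identity and \eqref{FDI}, the left side is
\[\inner{(Q(S)+\delta)\chi}{H(S)\chi}\ge\tfrac12\big(\|h\|^2+R_*^2\|\chi\|^2\big)\ge R_*\|\chi\|\|h\|.\]
As before, $(R_*-R)\|\chi\|\le(R+|\delta|)J$. Letting $N\to\infty$, we find $C_2>1$, depending only on the parameters, with
\[\sum_{n\ge-1}\|\xi_n\|^2\le C_2\big(\|\xi_{-1}\|^2+\|\xi_0\|^2\big).\]

\medskip
\emph{Step 3: linear convergence.} The last estimate applies from any starting index. So the tails $T_j:=\sum_{n\ge j}\|\xi_n\|^2$ satisfy $T_j\le C_2(T_j-T_{j+2})$, that is, $T_{j+2}\le(1-1/C_2)T_j$. With $\vartheta:=(1-1/C_2)^{1/4}$, this gives $\|\xi_n\|\le C_3\vartheta^n(\|\xi_{-1}\|+\|\xi_0\|)$. Hence $x_n$ converges at this rate, and by \eqref{Alg} its limit is $x^*$. Finally, $\|\xi_{-1}\|+\|\xi_0\|\le C_4(\|x_0-x^*\|+\|x_{-1}-x^*\|)$, because $B$ is Lipschitz.
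\end{proof}

\begin{Remark}
(a) If $2\sigma\max\{\mu,2\eta\}\le\kappa$, then $\tau<\tau^*(\sigma)$ implies \eqref{B}, since $\tau^*(\sigma)\le2\sigma^2/\kappa$. In this case the equivalence holds for all $\tau>0$.

(b) For the first-order algorithm ($\sigma=1$), the inclusion $\tau\Omega\subset\mathcal E$ reads $|1-\tau\lambda_0|+\tau\rho<1$. Thus $\tau^*(1)=2(\eta-\rho)/(L^2-\rho^2)$.

(c) The hypotheses of \cite[Theorem 4.1]{HTV} include $\theta>0$, $0<\sigma<1$ and $\tau<\theta_1\sigma^2/(4-\sigma)$. They imply \eqref{B}, because $\theta_1\le\eta/(2\eta+\mu)^2$. They imply statement (b) of Theorem \ref{disc}, because $\tau^*(\sigma)\ge\sigma^2(\eta-\rho)/(L+\rho)^2\ge\theta_1\sigma^2$.
\end{Remark}

\section{Numerical Examples}

The values below are obtained directly from the formulas.

\begin{Example}
Take the constants $L=2.2$, $\eta=2$, $\rho=1$ and $\mu=2$ used in \cite[Example 5.1]{HTV}. The point $z_1=\lambda_0+e^{2\pi i/3}\in\Omega$ shows that $\kappa>2.11$. For $k>0$, the disc $|z-c|^2<kc-k^2/4$ lies in the region $(\Im z)^2<k\Re z$. For $c=2.55$ and $k=2.12$ it contains $\Omega$, since $R(c)^2<4.281<kc-k^2/4$. Hence $\kappa<2.12$. The lower bounds on $\sigma^2/\tau$ compare as follows.
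\begin{center}
\begin{tabular}{ccc}
condition \eqref{old}, from \cite{HTV}&condition \eqref{old2}, from \cite{Nam2}&Theorem \ref{main}\\\hline
$1369$&about $203$&$\kappa\in(2.11,\,2.12)$
\end{tabular}
\end{center}
For the algorithm with $\sigma=0.59$, \cite[Theorem 4.1]{HTV} requires $\tau<0.00015$. Inserting $\Re z\le3$ and $(\Im z)^2\le2.12\Re z$ into \eqref{taustar} gives $\tau^*(0.59)>0.18$, and $z_1$ gives $\tau^*(0.59)<0.21$. Since \eqref{B} holds for $\tau\le0.2$, every $\tau\le0.18$ gives linear convergence on $\mathcal P$, and no $\tau\ge0.21$ does.
\end{Example}

\begin{Example}\label{ex2}
Let $V(x)=\lambda_0x$ on $\R^2$ and $\psi\equiv\R\times\{0\}$. Then $x^*=0$ and
\[B(x)=\big(\mu x_1,\ \sqrt{L^2-\eta^2}\,x_1+\eta x_2\big).\]
If $L^2-\eta^2>4\mu\eta$, then $\inner{B(x)}{x-x^*}$ takes negative values. So Theorems \ref{main} and \ref{disc} cannot be obtained by improving the constants in a monotonicity estimate for $B$.
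\end{Example}

\begin{Example}
Condition \eqref{B} cannot simply be omitted from Theorem \ref{disc}. Let $d=1$, $V(x)=25x$, $\psi\equiv[600,624]$ and $\mu=1$, so that $L=\eta=25$, $\rho=0$ and $x^*=24$. Then $B(24+t)$ equals $25t$ for $t\le1$, $t+24$ for $1\le t\le2$, and $25t-24$ for $t\ge2$. This is the gradient in the heavy ball counterexample of Lessard, Recht and Packard \cite{LRP}. For $\sigma=5/9$ and $\tau=1/9$ we have $\tau<\tau^*(\sigma)=26/225$. Nevertheless, \eqref{Alg} has the periodic orbit
\[x_n-24=\frac{792}{1225},\quad-\frac{2208}{1225},\quad\frac{2592}{1225},\quad\frac{792}{1225},\ \dots\]
\end{Example}

\end{document}
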